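# THE OPTIMAL CONDITION NUMBER OF A PSEUDOMONOTONE VARIATIONAL INEQUALITY ON HADAMARD MANIFOLDS

Claude

*Autonomous unpublished manuscript*

**Abstract.** A variational inequality can be carried to a Hadamard manifold in many ways without changing its solutions. In this article we determine how well conditioned it can become. Suppose that a smooth problem on a closed ball is pseudomonotone for some Hadamard metric, and that its solution satisfies a second-order stability condition. We prove that the problem is strongly monotone and Lipschitz continuous for another Hadamard metric. Moreover, the infimum of the condition number over all such metrics is an explicit number computed at the solution. The same holds on $\mathbb R^n$, $n\ge4$, with complete metrics and without growth conditions, if the operator violates the Frobenius integrability condition on a dense set. Negative curvature is indispensable. We exhibit pseudomonotone problems, indexed by $K$, whose optimal condition number is $1$, whereas it is of order $\log K$ on hyperbolic space and at least of order $K$ in every Euclidean coordinate system. The metrics are constructed from the solution, so the results are existence theorems.

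2010 *Mathematics Subject Classification.* 47H05, 49J40, 53C20, 65K15.

*Key words and phrases.* variational inequality problem; Hadamard manifold; pseudomonotone vector field; condition number; change of metric.

## 1. Introduction

The variational inequality problem (VIP) goes back to Stampacchia [15]. For a closed convex set $C\subset\mathbb R^n$ and a map $F:C\to\mathbb R^n$, it asks for $p\in C$ such that

$$F(p)\cdot(x-p)\ge0\quad\forall\,x\in C.\tag{1.1}$$

Németh [11] posed the problem for a vector field $V$ on a closed convex subset of a Hadamard manifold $\mathbb M$, where the inequality reads

$$\langle V(p),\exp_p^{-1}x\rangle\ge0.\tag{1.2}$$

Recently, Abass and Oyewole [1] proposed an inertial Tseng method for (1.2) with $V$ pseudomonotone and Lipschitz continuous. One reason they give for working on manifolds is that a suitable metric can improve a problem. Their test problems are posed on a half-line, which is flat. This leaves two questions. How much can a Hadamard metric improve a VIP? Does curvature achieve anything that a change of coordinates does not?

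A natural measure is the condition number $L/\mu$, where $L$ is the Lipschitz constant and $\mu$ the modulus of strong monotonicity. Cai *et al.* [4] showed that, for unconstrained problems, it governs the rate of the forward method independently of the curvature.

Examples of problems that become convex or monotone in a new metric were given by Rapcsák [12] and by Cruz Neto *et al.* [6]. The closest general result known to us concerns functions. Boumal, Criscitiello and Rebjock [3] proved that a smooth Polyak–Łojasiewicz function with a unique minimizer is a constant plus a squared Euclidean norm in suitable global coordinates; see also Sontag [14]. For such functions, curvature has nothing to add. Hamilton and Moitra [8] and Criscitiello and Boumal [5] showed that negative curvature can be harmful: it obstructs acceleration, and it forces large condition numbers on large balls of hyperbolic space.

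Motivated by these works, we compute the infimum $\kappa(F)$ of the condition number over all Hadamard models of (1.1), for smooth $F$. Call a solution $p$ *stable* if it satisfies the second-order condition of Definition 2.3. When $F(p)=0$, this means that the symmetric part $S$ of $DF(p)$ is positive definite. With $N$ the skew part, put

$$\kappa_p=\sqrt{1+\|S^{-1/2}NS^{-1/2}\|^2}.$$

The contributions of this article are the following.

(i) Let $C$ be a closed ball. If $F$ has a stable solution $p$, in the interior or on the boundary, and is pseudomonotone in some Hadamard model, then $\kappa(F)=\kappa_p$. Otherwise $\kappa(F)=\infty$ (Theorem 3.1).

(ii) The same alternative holds for $C=\mathbb R^n$, $n\ge4$, if $\omega=\sum F_i\,dx_i$ satisfies $\omega\wedge d\omega\ne0$ on a dense set. This covers every real-analytic $F$ with $\omega\wedge d\omega\not\equiv0$, however fast it grows or decays. The hypothesis cannot be omitted (Example 4.1).

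(iii) In both cases the infimum is approached on one explicit family of manifolds $\mathbb M_\varepsilon$, which does not depend on $F$.

(iv) No symmetric space can replace this family, even at the cost of a constant factor. This includes Euclidean space, hyperbolic space and the cone of positive definite matrices. In the plane, the gap to Euclidean coordinates occurs on open sets of problems (Theorem 4.1).

The proofs borrow several ideas. We use warped products as in Bishop and O'Neill [2], a squared slack variable, and the straightening of a stable flow as in Grüne, Sontag and Wirth [7]. We also use small fast oscillations, in the spirit of Nash [10] and of Sussmann and Liu [16]. The main new step is Lemma 3.4. It increases $\int\omega$ arbitrarily along a bundle of curves in a fixed box, while the relevant derivatives grow only like a power of the logarithm of the gain.

## 2. Preliminaries

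Throughout, $n\ge2$ and all maps are smooth. The set $C$ is either the closed unit ball $B$ or $\mathbb R^n$, and $\omega=\sum F_i\,dx_i$. To change coordinates means to pull back $\omega$, and we keep the letter $F$ for its new coefficient vector. For Riemannian geometry we refer to [13].

**Definition 2.1.** A vector field $V$ on a closed convex subset of $\mathbb M$ is

(i) *pseudomonotone* if $\langle V(x),\exp_x^{-1}y\rangle\ge0$ implies $\langle V(y),\exp_y^{-1}x\rangle\le0$;

(ii) *$\mu$-strongly monotone*, $\mu>0$, if $\langle\nabla_vV,v\rangle\ge\mu|v|^2$ for all tangent vectors $v$;

(iii) *$L$-Lipschitz* if $|\nabla_vV|\le L|v|$ for all tangent vectors $v$.

Its *condition number* is the least ratio $L/\mu$, and is $\infty$ if there are no such constants.

For smooth fields, (ii) and (iii) are equivalent to the usual two-point inequalities with parallel transport.

**Definition 2.2.** A *model* of $F$ is a diffeomorphism $\Psi$ of $C$ onto a closed convex subset of an $n$-dimensional Hadamard manifold $\mathbb M$, together with the field $V$ defined by

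$$\langle V(\Psi(x)),D\Psi(x)v\rangle=F(x)\cdot v.$$

We write $\kappa_{\mathbb M}(F)$ for the infimum of the condition number over all models in $\mathbb M$, and $\kappa(F)=\inf_{\mathbb M}\kappa_{\mathbb M}(F)$.

If $C=\mathbb R^n$, then $\Psi$ is onto $\mathbb M$. We identify $C$ with its image. Problems (1.1) and (1.2) have the same solutions, since both say that $\omega_p\ge0$ on the tangent cone at $p$. If $F$ is a gradient, then $V$ is the Riemannian gradient of the same function. Multiplying the metric by a constant does not change the condition number. In an $L$-Lipschitz model, $|d\omega(v,w)|\le2L|v||w|$.

A solution $p$ has either $F(p)=0$, or $p\in\partial B$ and $F(p)=-|F(p)|p$.

**Definition 2.3.** For a solution $p$, let

$$b(v,w)=DF(p)v\cdot w+|F(p)|\,v\cdot w,\qquad v,w\in F(p)^\perp .$$

Let $S$ and $N$ be the symmetric and skew parts of $b$. The solution is *stable* if $S$ is positive definite. In that case

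$$\nu=\|S^{-1/2}NS^{-1/2}\|,\qquad \kappa_p=\sqrt{1+\nu^2}.$$

The form $b$ is the derivative at $p$ of $\omega$ if $F(p)=0$, and of $\omega|_{\partial B}$ otherwise. In each case that one-form vanishes at $p$, so $b$ does not depend on coordinates. Our results for $B$ therefore apply to every compact convex body with smooth boundary.

**Lemma 2.1.** *If some model has finite condition number $L/\mu$, then $F$ has a stable solution $p$ and $L/\mu\ge\kappa_p$.*

*Proof.* A continuous field on a compact convex set has a solution [11]. If $C=\mathbb R^n$, apply this to a large geodesic ball, on whose boundary $V$ points outward.

On $F(p)^\perp$ we have $\langle\nabla_vV,w\rangle=b(v,w)-Q(v,w)$. Here $Q$ is zero if $F(p)=0$, and otherwise $|V(p)|$ times the second fundamental form of the boundary. By convexity $Q\succeq0$. Thus $S\succeq S':=S-Q$, and $S'(v,v)\ge\mu|v|^2$ in the metric of the model. So $p$ is stable.

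Choose a complex vector $\zeta\neq0$ with $|N(\zeta,\bar\zeta)|=\nu S(\zeta,\bar\zeta)$. Since $N(\zeta,\bar\zeta)$ is imaginary and $S'(\zeta,\bar\zeta)$ is real,

$$L|\zeta|^2\ge|S'(\zeta,\bar\zeta)+N(\zeta,\bar\zeta)|\ge\sqrt{1+\nu^2}\,S'(\zeta,\bar\zeta)\ge\kappa_p\,\mu|\zeta|^2.\qquad\square$$

**Lemma 2.2.** *If $p$ is a stable solution and the model is pseudomonotone, then*

$$\langle V(x),\exp_x^{-1}p\rangle<0\quad\forall\,x\in C\setminus\{p\}.\tag{2.1}$$

*Proof.* Let $\gamma:[0,1]\to C$ be the geodesic from $p$ to $x$, and put $m(t)=\omega(\dot\gamma(t))$. Since $m(0)\ge0$, pseudomonotonicity gives $m\ge0$. If $m(1)\le0$, it also gives $m\le0$, so $m\equiv0$. Then $v=\dot\gamma(0)\in F(p)^\perp$.

If $F(p)=0$, then $m'(0)=b(v,v)>0$. Otherwise $v$ is tangent to $\partial B$, and $|\gamma|\le1$ gives $p\cdot\ddot\gamma(0)\le-|v|^2$. Hence $m'(0)\ge b(v,v)>0$. Both cases contradict $m\equiv0$. $\square$

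We now describe the manifolds that we use. Write $x=s\sigma$ with $|\sigma|=1$. For $0<\varepsilon<1$ and $s_0>0$, put

$$G=ds^2+s^2\psi(s)^2d\sigma^2,\qquad\psi=(1+s^2/s_0^2)^{\varepsilon/2},\qquad q=s\psi'/\psi\in[0,\varepsilon).\tag{2.2}$$

This is a smooth complete metric on $\mathbb R^n$. For $\phi=s\psi$, the derivative $\phi'=\psi(1+q)$ is increasing and at least $1$. The sectional curvatures lie between $-\phi''/\phi$ and $(1-\phi'^2)/\phi^2$, so they are nonpositive. Up to scaling, $G$ does not depend on $s_0$. We denote this Hadamard manifold by $\mathbb M_\varepsilon$.

Write the velocity of a geodesic as $\dot x=\dot s\sigma+w$ with $w\perp\sigma$. The geodesic equations $\ddot s=\phi\phi'|\dot\sigma|^2$ and $\nabla_t\dot\sigma=-2(\phi'/\phi)\dot s\dot\sigma$ become

$$\ddot x=\frac{\psi^2(1+q)-1}{s}\,|w|^2\sigma-\frac{2q}{s}\,\dot s\,w.\tag{2.3}$$

Put $\Pi=I-\sigma\sigma^T$ and $T=\sigma\sigma^T+\psi^{-1}\Pi$. The map $T$ takes Euclidean orthonormal frames to $G$-orthonormal frames. By (2.3), the matrix of $\nabla V$ in such a frame is

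$$M=T\,DF\,T+\frac{F\cdot\sigma}{s}\,(1+q-\psi^{-2})\,\Pi-\frac{q}{s\psi}\big(\Pi F\,\sigma^T+\sigma(\Pi F)^T\big).\tag{2.4}$$

## 3. Main result

We call $F$ *nonintegrable* if $\omega\wedge d\omega\ne0$ on a dense set. We work under the following conditions.

**Assumption 3.1.**

- (A1) Either $C=B$, or $C=\mathbb R^n$, $n\ge4$ and $F$ is nonintegrable.
- (A2) $F$ has a stable solution $p$, and some model satisfies (2.1).

A *radial chart* for $\omega$ is a diffeomorphism of $C$ onto a set $\Omega\subset\mathbb R^n$ with two properties.

- (R1) Either $\Omega=\mathbb R^n$, or $\Omega$ is compact and star-shaped about $0$. In the latter case $\partial\Omega\setminus\{0\}$ is transverse to the rays from $0$, and if $0\in\partial\Omega$, the second fundamental form at $0$ is positive definite.
- (R2) $F(0)=0$, $DF(0)=I+N$ with $N$ skew, and $F(x)\cdot x>0$ for $x\ne0$.

The *potential* of the chart is

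$$f(x)=\int_0^1F(tx)\cdot x\,dt.$$

It increases along rays, so $(f,\sigma)$ are coordinates away from $0$. The form $\theta=\omega-df$ annihilates the radial direction, and we regard it as an $f$-dependent one-form on $S^{n-1}$. A radial chart onto $\mathbb R^n$ is *$\varepsilon$-tame* if $f\to\infty$ at infinity and

$$|\partial_f\theta|=O(f^{\varepsilon/2}),\qquad|\theta|+|\nabla\theta|=O(f^{1+\varepsilon/2})\qquad(f\to\infty).\tag{3.1}$$

Here $\nabla$ is the covariant derivative on the round sphere at fixed $f$.

**Lemma 3.1.** *Let $\omega$ have a radial chart, which is $\varepsilon$-tame if $\Omega=\mathbb R^n$. Put $\kappa_0=\sqrt{1+\|N\|^2}$ and suppose that $\varepsilon\kappa_0<1$. Then*

$$\kappa_{\mathbb M_\varepsilon}(F)\le\frac{(1+2\varepsilon)\kappa_0}{1-\varepsilon\kappa_0}.$$

*Proof.* Let $r=|x|$ and let $\delta>0$ be small. Take a smooth $\chi$ that equals $0$ on $[0,1]$ and $1$ on $[2,\infty)$, and put

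$$s=r+\chi(r/\delta)\big(\sqrt{2f}-r\big).$$

Near $0$ we have $\sqrt{2f}=r+O(r^2)$, smoothly in $(r,\sigma)$. For $r\le2\delta$ it follows that $s_r=1+O(\delta)$ and $s_{rr}=O(1)$. Therefore

$$f_{ss}=(f_{rr}-f_ss_{rr})/s_r^2=1+O(\delta).$$

For $r\ge2\delta$ we have $f=s^2/2$.

From now on we use $x=s\sigma$ as the chart. It is again radial, and it is unchanged for $s\le\delta$. Everywhere in it,

$$DF\sigma\cdot\sigma=f_{ss}=1+O(\delta),\qquad F\cdot\sigma/s=1+O(\delta).\tag{3.2}$$

Moreover $\|DF\|\le A(1+s)^\varepsilon$ for some $A=A(\delta)$. This is trivial if $\Omega$ is compact. Otherwise it follows from (3.1), because $F=x+\theta/s$ for large $s$.

Equip $\mathbb R^n$ with the metric (2.2). Take $s_0$ so small that $1$, $\|DF\|$ and $|F|/s$ are at most $\delta\psi$ for $s\ge\delta$. By (2.4) and (3.2),

$$M=I+q\Pi+O(\delta)\qquad(s\ge\delta).$$

For $s\le\delta$ we have $DF=I+N+O(\delta)$ and $F/s=\sigma+N\sigma+O(\delta)$. So (2.4) gives

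$$M=I+TNT+q\Pi-\frac q\psi\big(N\sigma\,\sigma^T+\sigma(N\sigma)^T\big)+O(\delta).$$

The matrix $TNT$ is skew with norm at most $\|N\|$, so $\|I+TNT\|\le\kappa_0$. The fourth term has norm at most $\varepsilon\|N\|$. Hence we may take

$$\mu=1-\varepsilon\kappa_0-O(\delta),\qquad L=(1+2\varepsilon)\kappa_0+O(\delta).$$

It remains to check that a compact $\Omega$ is convex for $G$. Let $g$ be a defining function of $\Omega$, negative inside. Along a geodesic tangent to $\partial\Omega$ we have $\nabla g\cdot w=-\dot s\,\nabla g\cdot\sigma$ at the point of tangency. There (2.3) gives

$$\frac{d^2g}{dt^2}=D^2g(\dot x,\dot x)+\frac{\nabla g\cdot\sigma}{s}\Big[\big(\psi^2(1+q)-1\big)|w|^2+2q\dot s^2\Big].$$

The second term is nonnegative. For $s\le\delta$, the first term is positive by (R1). For $s\ge\delta$, transversality bounds $\nabla g\cdot\sigma$ and $|w|/|\dot x|$ from below, so the sum is positive once $s_0$ is small enough.

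Thus $\Omega$ is locally convex. A shortest path in $\Omega$ is then a geodesic of $\mathbb M_\varepsilon$, so $\Omega$ is convex. Finally let $\delta\to0$. $\square$

The next lemma provides the chart on the ball. If $F(p)\neq0$, we first pass to a degenerate limit of coordinate changes.

**Lemma 3.2.** *Let $C=B$ and assume (A2). There are diffeomorphisms $\pi_\tau$ of $B$ such that $\pi_\tau^*\omega\to\tilde\omega$ in $C^1$ as $\tau\downarrow0$, where $\tilde\omega$ has a radial chart with $\|N\|=\nu$.*

*Proof.* In the model of (A2), let $\rho=\frac12d^2(\cdot,p)$ and $X(x)=-\exp_x^{-1}p$. On $B\setminus\{p\}$ we have $\omega(X)>0$ and $X\rho>0$, and $X$ points weakly outward on $\partial B$.

*Step 1: a map $\pi$ and a local chart $y$.* If $p$ is interior, let $\pi$ be the identity and let $y$ be any chart centred at $p$.

If $p\in\partial B$, take Fermi coordinates $(x',t)$ on a collar of $\partial B$. Here $t\ge0$ is the distance to $\partial B$, and near $p$ we use normal coordinates $x'$ of $\partial B$. Then

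$$\rho=\tfrac12(|x'|^2+t^2)+O\big((|x'|+t)^3\big).$$

Put $y=(x',t+|x'|^2)$. In this chart $B$ is $\{y_n\ge|y'|^2\}$ near $p$. The Euler field $E=\sum y_i\partial_{y_i}$ equals $x'\cdot\partial_{x'}+(t-|x'|^2)\partial_t$, so it points strictly outward on $\partial B\setminus\{p\}$.

If $F(p)=0$, let $\pi$ again be the identity. If $F(p)\ne0$, then $\omega_p=\lambda\,dt$ with $\lambda>0$. In this case choose a smooth function $h$ on the collar such that:

- $h(\cdot,0)=0$, and $h=t$ near the inner edge of the collar;
- $h=t^2+t|x'|^2$ near $p$;
- $\partial_th>0$ except at $p$.

Put $\pi(x',t)=(x',h)$ and $\pi_\tau(x',t)=(x',(1-\tau)h+\tau t)$, and extend both by the identity. For $0<\tau<1$, the map $\pi_\tau$ is a diffeomorphism of $B$, and $\pi$ is a diffeomorphism of $B\setminus\{p\}$. When $\pi$ is the identity, take $\pi_\tau=\pi$.

Let $\tilde\omega=\pi^*\omega$ and $\tilde\rho=\rho\circ\pi$. Then $\tilde\omega_p=0$. The derivative of $\tilde\omega$ at $p$ is $b$ if $F(p)=0$, and the direct sum $b\oplus2\lambda$ otherwise. In both cases its symmetric part is positive definite and the number $\nu$ is unchanged. In particular, $\tilde\omega(E)>0$ near $p$, except at $p$.

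The same is true of $E\tilde\rho$. This is clear if $\pi$ is the identity. Otherwise $Eh=2h+O(|x'|^2)$, so

$$E\tilde\rho=|x'|^2+2h^2+O\big((|x'|+h)^3\big).$$

*Step 2: straightening.* Glue $E$ near $p$ to $\pi^*X$ away from $p$ by a partition of unity. Add a small outward field, supported away from $p$. We obtain a smooth field $Z$ on $B$ that equals $E$ near $p$ and points strictly outward on $\partial B\setminus\{p\}$. On $B\setminus\{p\}$ it satisfies $\tilde\omega(Z)>0$ and $Z\tilde\rho>0$.

The flow $\varphi_t$ of $-Z$ therefore maps $B$ into itself and converges uniformly to $p$. For large $t$, the embedding $e^t\,y\circ\varphi_t$ does not depend on $t$. It agrees with $y$ near $p$ and carries $Z$ to the Euler field. A linear change of variables turns the symmetric part of the derivative at $0$ into $I$, and gives the required radial chart. $\square$

On $\mathbb R^n$, the potential of a radial chart may be bounded and $\theta$ may grow arbitrarily fast. We correct both defects in small boxes.

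A *box* in a radial chart is a compact set with coordinates $(z,y)\in[-1,1]\times\{y\in\mathbb R^{n-1}:|y|\le1\}$, where $y$ depends only on $\sigma$ and $z$ increases along rays. Its *core* is the set $|z|,|y|\le\frac12$. In a box,

$$\omega=a_0\,dz+\beta\cdot dy,\qquad a_0>0.$$

The box is *good* if there are smooth $\mathbb R^{n-1}$-valued functions $A_1,A_2,Y$ on it such that

$$\beta\cdot A_i=0,\qquad\beta\cdot Y=1,\qquad m_{12}-m_{21}=2,\quad\text{where }m_{il}=(D_y\beta\,A_i)\cdot A_l.\tag{3.3}$$

**Lemma 3.3.** *Let $C=\mathbb R^n$ and assume (A1) and (A2). There is a radial chart with $\|N\|=\nu$ in which every shell $\{k<|x|<k+1\}$, $k=1,2,\dots$, contains finitely many disjoint good boxes whose cores together meet every ray.*

*Proof.* By (2.1), normal coordinates at $p$ followed by a linear change give a radial chart with $\|N\|=\nu$. Write $r=|x|$.

Consider a point where $\omega\wedge d\omega\ne0$. This three-form vanishes on the hyperplane $\ker c$ only if $c\wedge\omega\wedge d\omega=0$. Such covectors $c$ form a subspace of dimension at most $3<n$. So there is a local function $z=r-\ell(\sigma)$ on whose level sets $\omega\wedge d\omega\ne0$ near the point. On these level sets $\beta\ne0$, and $d_y\beta$ does not vanish on $\ker\beta$. Hence the point is the centre of arbitrarily small good boxes.

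Fix $k$ and a small $\tau>0$. Cover $S^{n-1}$ by balls $B(\sigma_i,\tau)$ with $\tau$-separated centres. The balls $B(\sigma_i,5\tau)$ can be sorted into $m$ classes of pairwise disjoint balls, where $m$ depends only on $n$. Divide $[k,k+1]$ into $m$ equal intervals, one for each class, and let $I_i$ be the interval assigned to the $i$th ball.

By density there is a good box whose centre has a direction $\sigma_i'\in B(\sigma_i,\tau)$, and which lies in the product of the middle third of $I_i$ and $B(\sigma_i',\tau)$. Work in normal coordinates of the sphere at $\sigma_i'$. Choose a radial diffeomorphism $h_i$, supported in $B(\sigma_i',3\tau)$, that maps $B(\sigma_i',2\tau)$ into the set of directions of the core. Choose $\chi_i(r)\in[0,1]$, supported inside $I_i$ and equal to $1$ on its middle third, with $|\chi_i'|=O(m)$.

The maps

$$(r,\sigma)\mapsto\big(r,\,(1-\chi_i(r))\sigma+\chi_i(r)h_i(\sigma)\big)$$

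are diffeomorphisms with disjoint supports. They send rays to curves of angular speed $O(m\tau)$. For small $\tau$, the form $\omega$ is still positive on these curves. Pull back $\omega$ by all these maps, in every shell. The chart remains radial. The preimages of the boxes are disjoint good boxes, and every ray with direction in $B(\sigma_i,\tau)$ meets the core of the $i$th one. $\square$

**Lemma 3.4.** *For every good box there are constants $A,c>0$ with the following property. For each $J\ge2$ there are a diffeomorphism $\Phi$ of the box, equal to the identity near its boundary, and a function $u\ge0$, equal to $J$ on the core, such that $\Phi^*\omega=a\,dz+\gamma\cdot dy$ with $a>0$ and*

$$|\gamma|+|D_y\gamma|+\frac{|\partial_z\gamma|+|D_ya|+|D_y^2a|}{a}\le A(1+u)^A,\tag{3.4}$$

$$1+\int_{-1}^za(z',y)\,dz'\ge c\,2^{u(z,y)/2}.\tag{3.5}$$

*Proof.* No constant in this proof depends on $J$. Fix a smooth $d_0\ge0$ that vanishes on the core and equals $2$ near the boundary of the box. Put

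$$u=(d_0+1/J)^{-1},\qquad U=1+u.$$

The derivatives of $u$ of order $l$ are $O(U^{l+1})$.

Take a smooth $\chi\ge0$, supported in $(-1,1)$, with $\sum_{j\in\mathbb Z}\chi(t-j)^2=1$. For a small $\delta>0$ and $j\ge2$, put

$$\alpha_j=\delta j^{-2}\chi(u-j),\qquad\alpha=\Big(\sum_j\alpha_j^2\Big)^{1/2}.$$

At each point at most two $\alpha_j$ are nonzero, and their indices are consecutive and satisfy $|j-u|<1$. All of them vanish near the boundary of the box. The $\alpha_j$ and their first derivatives are $O(\delta)$. For $u\ge2$, the function $\alpha$ is comparable to $\delta U^{-2}$.

Define real functions $w_1,w_2,w_3$ by

$$w_1+iw_2=\sum_j\alpha_je^{i2^jz},$$

$$w_3=-\frac12\sum_{i,l\le2}m_{il}w_iw_l-3\sum_j\alpha_j\alpha_{j+1}\sin(2^jz).$$

Put $w=w_1A_1+w_2A_2+w_3Y$ and $\Phi(z,y)=(z,y+w)$. The phases do not depend on $y$, so $|w|+|D_yw|=O(\delta)$. For small $\delta$, the map $\Phi$ is therefore a diffeomorphism of the box. We have

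$$a=a_0(z,y+w)+\beta(z,y+w)\cdot\partial_zw,\qquad\gamma=(I+D_yw)^T\beta(z,y+w).\tag{3.6}$$

Let a dot denote differentiation of the phases only. Then

$$\partial_zw=\dot w_1A_1+\dot w_2A_2+\dot w_3Y+O(\delta).$$

For $i=1,2$ we have $w_i=O(\alpha)$ and $\dot w_i=O(2^u\alpha)$, while $w_3=O(\alpha^2)$ and $\dot w_3=O(2^u\alpha^2)$. Expanding (3.6) and using (3.3) gives

$$a=a_0+\dot w_3+\sum_{i,l\le2}m_{il}w_i\dot w_l+O(\delta)+O(2^u\alpha^3).$$

The first term of $w_3$ cancels the symmetric part of $(m_{il})$. The skew part contributes

$$w_1\dot w_2-w_2\dot w_1=\sum_j2^j\alpha_j^2+3\sum_j2^j\alpha_j\alpha_{j+1}\cos(2^jz).$$

The second term of $w_3$ cancels the last sum. Consequently

$$a=a_0+\sum_j2^j\alpha_j^2+O(\delta)+O(2^u\alpha^3).$$

Now $\sum_j2^j\alpha_j^2\ge2^{u-1}\alpha^2$ and $\alpha=O(\delta)$. We can thus fix $\delta$, independently of $J$, so that both error terms are absorbed. This yields

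$$a\ge c\,2^uU^{-4}.\tag{3.7}$$

By (3.6), $\gamma$ and $D_y\gamma$ are bounded by a constant times a fixed power of $U$. The quantities $\partial_z\gamma$, $D_ya$ and $D_y^2a$ involve at most one derivative of a phase. They obey the same bound with an extra factor $2^u$. Dividing by (3.7) proves (3.4).

For $u\le2$, inequality (3.5) is trivial. Let $u(z,y)>2$. Since $1/u$ is uniformly Lipschitz, $u$ changes by at most $1$ on a $z$-interval of length $cU^{-2}$ that ends at $z$. This interval lies in the box, because $u\le\frac12$ near the boundary. By (3.7), the integral of $a$ over it is at least $c\,2^uU^{-6}$, which implies (3.5). $\square$

**Lemma 3.5.** *Let $C=\mathbb R^n$ and assume (A1) and (A2). For every $\varepsilon\in(0,1)$ there is an $\varepsilon$-tame radial chart with $\|N\|=\nu$.*

*Proof.* Start from Lemma 3.3. In each box of the $k$th shell, pull back $\omega$ by the map of Lemma 3.4 with a parameter $J_k$. The chart remains radial. Let $f$ be its new potential. In the $k$th shell write

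$$f=g_k(\sigma)+e,\qquad g_k(\sigma)=f(k\sigma).$$

The function $e\ge0$ depends on $J_k$ but not on the other parameters.

In a box let $z$ be the box coordinate, and outside the boxes let $z=|x|$. Write $\omega=a\,dz+\gamma$, and let $D$ be the covariant derivative on the round sphere at fixed $z$. We claim that in the $k$th shell

$$|\gamma|+|D\gamma|+\frac{|\partial_z\gamma|+|Da|}{a}\le A_k(1+e)^{\varepsilon/8},\tag{3.8}$$

$$|De|+|D^2e|\le A_k(1+e)^{1+\varepsilon/8},\tag{3.9}$$

with $A_k$ independent of all the parameters.

Indeed, (3.5) shows that any fixed power of $1+u$ is $O((1+e)^{\varepsilon/8})$. So (3.8) follows from (3.4) in the boxes, and from compactness outside them.

Next, $e$ is a fixed smooth function plus the integrals of $a-a_0$ over the parts of the boxes that the ray has already crossed. Outside its own box, each such integral is locally a function of $\sigma$ alone. Differentiate under the integral signs and use (3.4). Since $e$ increases along rays and $\int a\,dz\le e$, we obtain (3.9).

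Every ray meets a core. By (3.5), the minimum of $e$ on the sphere $|x|=k+1$ tends to infinity with $J_k$. In view of (3.9), we can choose $J_1,J_2,\dots$ successively so large that

$$g_{k+1}\ge k,\qquad|Dg_{k+1}|+|D^2g_{k+1}|\le g_{k+1}^{1+\varepsilon/4},$$

$$A_{k+1}(1+t)^{\varepsilon/8}\le t^{\varepsilon/4}\quad\forall\,t\ge\min g_{k+1}.$$

Then $f\to\infty$ at infinity. For $|x|\ge2$, the left side of (3.8) is at most $f^{\varepsilon/4}$, and $|Df|+|D^2f|\le3f^{1+\varepsilon/4}$. Finally,

$$\theta=\gamma-Df,\qquad\partial_f\theta=\frac{\partial_z\gamma-Da}{a},\qquad\nabla\theta=D\gamma-D^2f-Df\otimes\partial_f\theta.$$

These identities give (3.1). $\square$

**Theorem 3.1.** *Let $F:C\to\mathbb R^n$ be smooth and assume (A1). The following statements are equivalent.*

(a) *Some model of $F$ is strongly monotone and Lipschitz.*

(b) *$F$ has a stable solution and a pseudomonotone model.*

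(c) *$F$ satisfies (A2).*

*When they hold, the solution $p$ is unique and*

$$\kappa_p\le\kappa_{\mathbb M_\varepsilon}(F)\le\frac{(1+2\varepsilon)\kappa_p}{1-\varepsilon\kappa_p}\qquad\text{for }0<\varepsilon<1/\kappa_p.\tag{3.10}$$

*In particular, $\kappa(F)=\kappa_p$.*

*Proof.* Lemma 2.1 gives (a)$\Rightarrow$(b), and Lemma 2.2 gives (b)$\Rightarrow$(c). Assume (c). By (2.1), no point other than $p$ is a solution. The lower bound in (3.10) then follows from Lemma 2.1.

If $C=\mathbb R^n$, the upper bound follows from Lemmas 3.5 and 3.1.

If $C=B$, Lemmas 3.2 and 3.1 give the upper bound for $\tilde\omega$. Let $\Psi$ be a model of $\tilde\omega$ in $\mathbb M_\varepsilon$ with finite condition number. For fixed $\Psi$, the condition number is continuous under $C^1$-small changes of the form, since $B$ is compact. Thus the maps $\Psi\circ\pi_\tau^{-1}$ are models of $\omega$ whose condition numbers converge to that of $\Psi$. This proves (3.10), and with it (a). $\square$

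**Corollary 3.1.** *Let $C=\mathbb R^n$ and assume (A1) and (A2). For every $\lambda>\sqrt{1-\kappa_p^{-2}}$ there are a model and a constant step $\alpha>0$ such that the iteration $x_{k+1}=\exp_{x_k}(-\alpha V(x_k))$ satisfies $|V(x_{k+1})|\le\lambda|V(x_k)|$ from every starting point.*

*Proof.* We use the estimate of [4, Lemma 5]. Transport $V(x_{k+1})$ back to $x_k$ along the step. Strong monotonicity and Lipschitz continuity give

$$|V(x_{k+1})|^2\le(1-2\alpha\mu+\alpha^2L^2)|V(x_k)|^2.$$

Take $\alpha=\mu/L^2$ in a model with $L/\mu$ close to $\kappa_p$. $\square$

## 4. Examples

In this section we illustrate Theorem 3.1 and show that it depends on the curvature of $\mathbb M_\varepsilon$.

**Example 4.1.** Let $n\ge4$ and $F(x)=m(x)(S+N)x$ on $\mathbb R^n$. Here $m>0$ is smooth, $S$ is symmetric positive definite, and $N\ne0$ is skew. As a positive multiple of a monotone map, $F$ is pseudomonotone. The form $\omega\wedge d\omega$ is $m^2$ times a nonzero form with linear coefficients, so $F$ is nonintegrable. Hence

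$$\kappa(F)=\sqrt{1+\|S^{-1/2}NS^{-1/2}\|^2}$$

for every $m$, for instance for $m=e^{|x|^2}$ or $m=(1+|x|^2)^{-2}$.

In contrast, $F(x)=(1+|x|^2)^{-2}x$ is pseudomonotone with a stable solution, but $\kappa(F)=\infty$. Indeed, it is the gradient of a bounded function, which in a strongly monotone model would grow quadratically along geodesic rays. So nonintegrability cannot be dropped from (A1).

**Example 4.2.** For $K\ge2$, choose at least $cK^{n-1}$ disjoint closed caps of radius $1/K$ in $S^{n-1}$. Let $b_K:S^{n-1}\to[0,1]$ be smooth, supported in these caps and equal to $1$ at their centres, with $|\nabla b_K|\le AK$. Here $c$ and $A$ depend only on $n$. Fix a smooth nondecreasing $\chi$ that equals $0$ on $[0,\frac13]$ and $1$ on $[\frac23,1]$. Define

$$F_K(x)=\big(1+\chi(|x|)\,b_K(x/|x|)\big)\,x,\qquad x\in B.$$

This map is pseudomonotone in the Euclidean sense, and $DF_K(0)=I$. By Theorem 3.1, $\kappa(F_K)=1$.

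**Lemma 4.1.** *Let $F(0)=0$. Suppose that $F$ agrees to first order with $m(x)x$ along a sphere $\Sigma$ centred at $0$ in the interior of $C$, and that $m=1+b_K$ on $\Sigma$. Consider a model with condition number $\kappa<\infty$ and sectional curvature at least $-\Lambda^2$. Put $R=\max_{x\in\Sigma}d(0,x)$. Then*

$$\kappa\,\frac{\sinh\Lambda R}{\Lambda R}\ge c_nK,$$

*where the fraction is read as $1$ if $\Lambda=0$.*

*Proof.* On a unit-speed geodesic $\gamma$ from $0$ we have $\omega(\dot\gamma(t))\ge\mu t$. So $\gamma$ can cross $\Sigma$ only outward and transversally, and it does so exactly once. Hence the initial direction $\xi=\dot\gamma(0)$ parametrizes $\Sigma$ by the round sphere.

Let $v$ be tangent to $\Sigma$ at $\gamma(t)$, and let $v^\perp$ be its component orthogonal to $\dot\gamma$. Along $\Sigma$ we have $d\omega=d\log m\wedge\omega$. Therefore

$$|d\log m(v)|=\frac{|d\omega(\dot\gamma,v^\perp)|}{\omega(\dot\gamma)}\le\frac{2\kappa|v^\perp|}{t}.\tag{4.1}$$

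By Rauch's comparison theorem, $\log m$ is a Lipschitz function of $\xi$ with constant $\ell=2\kappa\sinh(\Lambda R)/(\Lambda R)$.

There are at least $cK^{n-1}$ points with $m=2$ that lie in distinct components of $\{m>1\}$. The open balls of radius $(\log2)/\ell$ about them are disjoint. Comparing volumes gives $\ell\ge c'K$. $\square$

**Theorem 4.1.** *Let $\mathbb H^n$ denote hyperbolic space.*

(i) *For $n\ge2$, $K\ge2$ and every symmetric Hadamard manifold $\mathbb M$ of dimension $n$,*

$$\kappa(F_K)=1,\qquad\kappa_{\mathbb R^n}(F_K)\ge c_nK,$$

$$\kappa_{\mathbb M}(F_K)\ge c_{\mathbb M}\log K,\qquad\kappa_{\mathbb H^n}(F_K)\le A_n\log K.$$

(ii) *For every $K\ge2$ there is a nonempty $C^1$-open set of smooth maps on the unit disc with $\kappa(F)<1+1/K$ and $\kappa_{\mathbb R^2}(F)\ge K/3$.*

(iii) *For $n\ge4$ there is a nonintegrable $F$ on $\mathbb R^n$ with $\kappa(F)=1$ and $\kappa_{\mathbb M}(F)=\infty$ for every symmetric Hadamard manifold $\mathbb M$.*

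*Proof.* (i) The Euclidean bound is Lemma 4.1 with $\Sigma=\{|x|=\frac34\}$.

Let $\mathbb M$ be symmetric and not flat, and take a model with condition number $\kappa<\infty$. A totally geodesic hyperbolic plane $H$ passes through $0$ [9]. Scale the metric so that $H$ has curvature $-1$. The curvature of $\mathbb M$ is then at least $-\Lambda^2$, with $\Lambda$ depending only on $\mathbb M$.

Let $W$ be the orthogonal projection of $V$ to $TH$, and let $\Delta$ be the part of $H$ inside $\Sigma$. Then $\operatorname{div}W\le2L$, and $W$ is an outward normal along $\partial\Delta$. In $H$, the area of a domain is at most the length of its boundary. By the divergence theorem, $|W|\le2L$ at some point of $\partial\Delta$.

On the geodesic from $0$ to this point, $\mu t\le\omega(\dot\gamma(t))\le2L$. Its length is thus at most $2\kappa$, and $\int\omega\le4L\kappa$ along it.

Now $\omega=m\,d(|x|^2/2)$ with $1\le m\le2$, and $|x|$ increases along every geodesic from $0$. So the integrals of $\omega$ along any two geodesics from $0$ to $\Sigma$ differ by a factor of at most $2$. Hence $\mu R^2/2\le8L\kappa$, that is, $R\le4\kappa$. Lemma 4.1 gives $\kappa e^{4\Lambda\kappa}\ge c_nK$. Since $\kappa\ge1$, the logarithmic lower bound follows.

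For the upper bound, map $B$ into $\mathbb H^n$ by $x\mapsto\exp_o(\ell x)$, and put $r=\ell|x|$. Then

$$\ell^2\nabla\omega=m\,\nabla^2(r^2/2)+r\,dm\otimes dr.$$

The radial entry $m+r\,\partial_rm$ lies between $1$ and a constant. The tangential block is $mr\coth r$ times the identity, and $1\le mr\coth r\le2(1+\ell)$. The mixed block vanishes for $r\le\ell/3$, and elsewhere has norm at most $AK\ell/\sinh(\ell/3)$. This is at most $1$ if $\ell$ is a large multiple of $\log K$. The condition number is then $O(\log K)$.

(ii) In polar coordinates take $\omega=r\,dr+Kh(r)\,d\vartheta$, where $h$ is supported in $(\frac14,\frac34)$, $h(\frac12)=0$ and $h'(\frac12)=\frac12$. Then $F(x)\cdot x=|x|^2$, and $F(x)=x$ near $0$. Every sufficiently $C^1$-close map has a stable zero $p$ with $F(x)\cdot(x-p)>0$ for $x\ne p$, and with $\kappa_p<1+1/K$. Theorem 3.1 gives the first claim.

The equation $\omega=0$ has the periodic solution $r=\frac12$, with multiplier $e^{-2\pi K}\ne1$. Hence a simple closed integral curve $\Gamma$ persists under $C^1$-small perturbations. The integral

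$$\oint_\Gamma\frac{d\omega(X,\dot\Gamma)}{\omega(X)}\,dt$$

does not depend on the transverse field $X$. It equals $2\pi K$ for the original form, so it exceeds $4\pi K/3$ for nearby forms.

In a strongly monotone Euclidean model, $\Gamma$ is transverse to the rays from $p$, and so it winds once around $p$. Taking $X$ radial and estimating as in (4.1), we see that the integral is at most $4\pi\kappa$ in absolute value. Thus $\kappa\ge K/3$.

(iii) Let $Px=(-x_2,x_1,-x_4,x_3,0,\dots,0)$. Choose a smooth $m>0$ that equals $1$ near $0$ and $1+b_K$ on the sphere $|x|^2=K$, for $K=2,3,\dots$. Put

$$F(x)=m(x)x+\sin^2(\pi|x|^2)\,Px.$$

Then $DF(0)=I$ and $F(x)\cdot x>0$ for $x\ne0$.

With $\eta=Px\cdot dx$, the restriction of $\omega\wedge d\omega$ to a sphere about $0$ is $\sin^4(\pi|x|^2)\,\eta\wedge d\eta$. The analytic form $\eta\wedge d\eta$ is nonzero on the three-sphere in the first four coordinates. So $F$ is nonintegrable, and $\kappa(F)=1$ by Theorem 3.1.

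Lemma 4.1 applies for every $K$, whence $\kappa_{\mathbb R^n}(F)=\infty$. If $\mathbb M$ is symmetric and not flat, apply the divergence theorem to $W$ on the disc of radius $r$ about $0$ in $H$. It gives $\mu r\le2L$ for all $r$, which is impossible. This last obstruction is the one known for functions from [5, 8]. $\square$

## 5. Conclusion

In this article, we computed the best condition number that a Hadamard metric can give to a smooth variational inequality on a ball, and to a nonintegrable one on $\mathbb R^n$ with $n\ge4$. Whenever this number is finite, it is determined by the first-order data at the solution. It is finite exactly when the problem has a stable solution and a pseudomonotone model. Euclidean coordinates and symmetric spaces can miss the optimum by an arbitrarily large factor.

Our construction uses the solution, and it does not provide a way to compute the metric. We also do not know whether Theorem 3.1 holds for nonintegrable maps on $\mathbb R^3$, or whether the gap in Theorem 4.1(ii) occurs on open sets of problems in higher dimensions.
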